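# Selection of Graphical Models beyond the $L_{1,2}$ Norm: Limits of Local Weights and a Katz–Bonacich Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{1,1}$ penalty of the Graphical Lasso (GLASSO) counts walks of length one in the graph of a precision matrix. The squared $L_{1,2}$ penalty of Chiong and Moon's Structured Graphical Lasso (SGLASSO) counts walks of length two. We ask how much graph recovery can gain from longer walks. We study Gaussian likelihood estimators whose lasso weights are a fixed continuous function of the precision matrix. The *critical radius* of such a rule is the largest $r$ for which it consistently estimates and selects every unit-diagonal model on $p$ nodes whose absolute partial correlations have spectral radius below $r$. For large $p$, the critical radius is asymptotic to $(2-\sqrt2)/\sqrt p$ for GLASSO and to $1/\sqrt{2p}$ for SGLASSO. Among rules that look only $R$ steps into the graph, the best critical radius is of order $p^{-1/(2R+2)}$, uniformly in $R$ and $p$. Summing walks of all lengths gives a convex penalty, total Katz–Bonacich centrality. Its critical radius is $\sqrt2-1$ for every $p\ge4$, and no rule in the class does better.

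## 1. Introduction

Let $X\sim\mathcal N(0,\Omega_0^{-1})$ collect $p$ variables, such as the investment shocks of $p$ firms. The graphical model of $X$ links $i$ and $j$ when $\Omega_{0,ij}\neq0$, that is, when $X_i$ and $X_j$ remain dependent given the other variables. GLASSO estimates this graph by subtracting a multiple of $\|\Omega\|_{1,1}=\sum_{i,j}|\Omega_{ij}|$ from the log-likelihood.

Chiong and Moon (2017) proposed subtracting a multiple of $\|\Omega\|_{1,2}^2=\sum_i d_i^2$ instead, where $d_i=\sum_k|\Omega_{ik}|$ is the weighted degree of node $i$. They proved that, for fixed $p$, this SGLASSO estimator behaves like a GLASSO with weight $d_i+d_j$ on entry $(i,j)$. They view the two penalties as being of first and second order, and recommend the second for networks with influential nodes. How much does the second order gain, and how much could higher orders gain?

Our starting point is that, with $|\Omega|$ the matrix of absolute values,
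$$\|\Omega\|_{1,1}=\mathbf 1'|\Omega|\mathbf 1,\qquad \|\Omega\|_{1,2}^2=\mathbf 1'|\Omega|^2\mathbf 1 .$$
Higher orders therefore count longer walks, and their lasso weights look farther into the graph. We allow any weights that are a fixed continuous function of the precision matrix. We compare them by their critical radius, which is the amount of dependence up to which they recover every unit-diagonal Gaussian model as the sample size grows.

The main finding is a trade-off between the size of the network and how far the weights look. If the weight on $(i,j)$ uses only nodes within distance $R$ of $i$ or $j$, the best critical radius lies between $\frac15p^{-1/(2R+2)}$ and $3p^{-1/(2R+2)}$, for all $R\ge0$ and $p\ge6$. To keep it away from zero, a distance of order $\log p$ is necessary and sufficient.

SGLASSO sits near the bottom of this scale. For large $p$ it improves the critical radius of GLASSO by the factor $(1+\sqrt2)/2\approx1.21$, and both radii vanish like $p^{-1/2}$. Adding finitely many higher orders destroys convexity.

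Adding all orders restores it. The resulting penalty is total Katz–Bonacich centrality, and it replaces the sum of two degrees by the product of two centralities. Its critical radius is $\sqrt2-1$ for every $p\ge4$, which is the largest possible in the class. Under a minimum signal condition, it also recovers the graph when $p$ far exceeds the sample size.

Section 2 defines the estimators and gives a motivating example. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. Proofs are in the Appendix.

### 1.1. Related literature

Meinshausen (2008) showed on four nodes that GLASSO can select the wrong graph. Ravikumar et al. (2011) proved that it selects the right one under an irrepresentability condition. Such conditions are also known for weighted lassos (van de Geer et al., 2011), structured convex penalties (Lee et al., 2013), atomic norms (Graczyk et al., 2025) and the partial correlation GLASSO (Bogdan et al., 2025). These results test a given penalty on a given model. We optimize over penalties, in the worst case over a class of models. The number $\sqrt2-1$ already appears in Ravikumar et al. (2011), as the irrepresentability threshold of one star example.

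Other estimators that use network structure include those of Liu and Ihler (2011) and Tan et al. (2014). Fiori et al. (2012) impose prior information on eigenvector centrality as a constraint. The centrality used here is due to Katz (1953) and Bonacich (1987), and our penalty needs no prior information on it.

Our measure of dependence is the walk-summability index of Malioutov et al. (2006). Anandkumar et al. (2012) and Kelner et al. (2019) learn walk-summable models by other algorithms, over a wider range of this index. Adaptive weights and nonconvex penalties whose shape changes with the sample size also avoid irrepresentability (Fan et al., 2009; Loh and Wainwright, 2017; McGillivray et al., 2019). Our impossibility results are thus limits of the approach of Chiong and Moon, and are not information-theoretic.

The proofs borrow several ideas.

- The primal–dual witness and the failure probability of one half follow Wainwright (2009). The use of Brouwer's theorem follows Ravikumar et al. (2011).
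- Ruozzi et al. (2009) observed that a positive rescaling makes a walk-summable matrix diagonally dominant.
- Regular trees are a classical obstacle to local algorithms (Linial, 1992). Bento and Montanari (2009) use them in the study of Ising model selection.
- Our use of Chebyshev polynomials resembles the diameter bound of Chung et al. (1994).

## 2. Setup

Absolute values and inequalities between matrices or vectors are entrywise, and $\circ$ is the entrywise product. For a symmetric $\Omega$ with positive diagonal, write
$$D=\operatorname{diag}(\Omega),\qquad A=|\Omega|-D,\qquad \rho(\Omega)=\lambda_{\max}(D^{-1/2}AD^{-1/2}).$$
Thus $\rho(\Omega)$ is the spectral radius of the absolute partial correlations, and $\Omega\succeq(1-\rho(\Omega))D$. A *non-link* is a pair with $\Omega_{ij}=0$. Let $\operatorname{Sign}(\Omega)$ be the set of symmetric $G$ with entries in $[-1,1]$ such that $G_{ij}=\operatorname{sign}(\Omega_{ij})$ whenever $\Omega_{ij}\ne0$. Throughout, $\gamma_*=\sqrt2-1$.

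Given observations $X_1,\dots,X_T$, let $\hat\Sigma=T^{-1}\sum_tX_tX_t'$. A penalty $P$ defines the estimator
$$\hat\Omega=\operatorname*{argmax}_{\Omega\succ0}\ \{\log\det\Omega-\operatorname{tr}(\Omega\hat\Sigma)-\lambda_TP(\Omega)\}.\tag{2.1}$$

**Weight rules.** A *weight rule* is a continuous map $w$ from an open set $\mathcal D$ of positive definite matrices to symmetric matrices, with $w_{ij}>0$ for $i\neq j$. It does not depend on $T$. A *$w$-estimator* is a sequence $\hat\Omega\succ0$ that satisfies, with probability tending to one,
$$\hat\Omega^{-1}-\hat\Sigma=\lambda_T\,w(\tilde\Omega)\circ G\quad\text{for some }G\in\operatorname{Sign}(\hat\Omega).\tag{2.2}$$
Here $\lambda_T\ge0$ may depend on the data, and $\tilde\Omega\to\Omega_0$ in probability.

Equation (2.2) is a first-order condition, and it covers three kinds of estimator.

- With $\tilde\Omega=\hat\Omega$, it covers consistent local maximizers of (2.1) for $P(\Omega)=Q(|\Omega|)$, where $Q$ is continuously differentiable with positive off-diagonal derivatives. Then $w=\nabla Q(|\Omega|)$. GLASSO has $w_{ij}=1$, and SGLASSO has $w_{ij}=d_i+d_j$.
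- With $\tilde\Omega=\Omega_0$, it covers infeasible weighted GLASSOs, such as the one in Theorem 1 of Chiong and Moon (2017).
- With $\tilde\Omega$ a pilot estimate, it covers their plug-in versions.

We say that $w$ *selects* $\Omega_0$ if $\Omega_0\in\mathcal D$ and some consistent $w$-estimator has the graph of $\Omega_0$ with probability tending to one. The *critical radius* of $w$ is
$$\rho^*(w)=\sup\{r\in[0,1]:\ w\text{ selects every unit-diagonal }\Omega_0\text{ with }\rho(\Omega_0)<r\}.$$
The unit diagonal is the normalization used in the simulations of Chiong and Moon. Restricting to it only strengthens the impossibility results.

**Local rules.** The *$R$-neighborhood* of a pair $i\ne j$ consists of the nodes within graph distance $R$ of $i$ or $j$. A rule is *$R$-local* if $w_{ij}(\Omega)=w_{kl}(\bar\Omega)$ whenever some bijection between the two $R$-neighborhoods sends $(i,j)$ to $(k,l)$ and preserves matrix entries. Let $\rho_R^*(p)$ be the supremum of $\rho^*(w)$ over $R$-local rules on $p$ nodes.

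GLASSO is $0$-local, as is the lasso penalty on partial correlations. SGLASSO is $1$-local. The penalty $\mathbf 1'|\Omega|^k\mathbf 1$ has weights $\sum_{s+t=k-1}|\Omega|^s\mathbf 1\mathbf 1'|\Omega|^t$, so it is $(k-1)$-local.

**The Katz–Bonacich penalty.** For $0<\gamma\le\gamma_*$, define
$$P_\gamma(\Omega)=\mathbf 1'b,\qquad b=(\gamma D-A)^{-1}\mathbf 1,\tag{2.3}$$
when $\rho(\Omega)<\gamma$, and $P_\gamma(\Omega)=\infty$ otherwise. We call the resulting estimator (2.1) **KGLASSO**. On unit-diagonal matrices with $\rho(\Omega)<\gamma$, the vector $b$ is proportional to Katz–Bonacich centrality, and
$$P_\gamma(\Omega)=\sum_{k\ge0}\frac{\mathbf 1'|\Omega|^k\mathbf 1}{(1+\gamma)^{k+1}}=\frac p{1+\gamma}+\frac{\|\Omega\|_{1,1}}{(1+\gamma)^2}+\frac{\|\Omega\|_{1,2}^2}{(1+\gamma)^3}+\cdots.$$
The GLASSO and SGLASSO penalties are its first two nonconstant terms.

### 2.1. Motivating example

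Take two unlinked hubs, nodes $1$ and $2$, and link each of them to $m=p-2\ge3$ peripheral nodes:
$$\Omega_0=\begin{pmatrix}I_2&m^{-1}\mathbf 1_2\mathbf 1_m'\\ m^{-1}\mathbf 1_m\mathbf 1_2'&I_m\end{pmatrix},\qquad\rho(\Omega_0)=\sqrt{2/m}.\tag{2.4}$$
The pair $(1,2)$ is the non-link with the largest $d_i+d_j$, so it is the one that SGLASSO is designed to protect.

When $\hat\Sigma$ is invertible, multiplying (2.2) by $\hat\Omega$ on the left and $\hat\Sigma^{-1}$ on the right gives
$$\hat\Sigma^{-1}-\hat\Omega=\lambda_T\,\hat\Omega\,(w(\tilde\Omega)\circ G)\,\hat\Sigma^{-1}.\tag{2.5}$$
To first order, the penalty lowers entry $(1,2)$ by $\lambda_T(\Omega_0(w\circ G)\Omega_0)_{12}$.

Suppose that $w_{kl}=u_k+u_l$ with $u>0$, as for both GLASSO and SGLASSO, and put $U=\sum_{k\ge3}u_k$. Over $G\in\operatorname{Sign}(\Omega_0)$, the shift is smallest when $G=-1$ on every non-link. Hence
$$(\Omega_0(w\circ G)\Omega_0)_{12}\ge-(u_1+u_2)+\frac1m\sum_{k\ge3}(u_1+u_2+2u_k)+\frac{2U-2(m-1)U}{m^2}=\frac{4U}{m^2}>0.\tag{2.6}$$

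The penalty can therefore push entry $(1,2)$ in only one direction. About half the time sampling error points the same way, and the estimate links the two hubs. Theorem 2 makes this precise. By Theorem 3, KGLASSO selects this model for every $p\ge14$.

## 3. Theoretical properties

We first bound what local rules can achieve, then locate GLASSO and SGLASSO within those bounds, and finally show that KGLASSO has the largest critical radius. Critical radii refer to $T\to\infty$ with $p$ fixed, while Theorem 4 is a finite-sample result. The following assumption is maintained throughout.

**Assumption 1.** *The vectors $X_1,\dots,X_T$ are independent $\mathcal N(0,\Sigma_0)$, with $\Sigma_0=\Omega_0^{-1}$.*

Let $\phi(s)=2\sqrt s/(1+s)$.

**Theorem 1.** *For all integers $p\ge6$ and $R\ge0$,*
$$\gamma_*\,\phi\big((4p)^{1/(R+1)}\big)\ \le\ \rho_R^*(p)\ \le\ \gamma_*\,\phi\big(\lfloor(p/6)^{1/(R+1)}\rfloor\big).\tag{3.1}$$
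*In particular, $\frac15\,p^{-1/(2R+2)}\le\rho_R^*(p)\le3\,p^{-1/(2R+2)}$.*

The two sides of (3.1) agree asymptotically in three regimes.

- If $R\to\infty$ and $R=o(\log p)$, then $\rho_R^*(p)\sim2\gamma_*p^{-1/(2R+2)}$.
- If $p=6q^{R+1}$ for a fixed integer $q\geq2$ and $R\to\infty$, then $\rho_R^*(p)\to\gamma_*\,2\sqrt q/(q+1)$.
- If $R/\log p\to\infty$, then $\rho_R^*(p)\to\gamma_*$.

The right side of (3.1) does not assume convexity, and it holds even when the weights are computed from the true $\Omega_0$. The hard models are two regular trees joined by weak links, whose size may depend on the rule. The left side is achieved by a plug-in weighted GLASSO.

For rules built from sums of degrees we can say more.

**Theorem 2.** *(a) As $p\to\infty$,*
$$\sqrt p\,\rho^*(\mathrm{GLASSO})\to2-\sqrt2,\qquad\sqrt p\,\rho^*(\mathrm{SGLASSO})\to1/\sqrt2 .$$

*(b) Let $p\ge5$, and let $w_{ij}=u_i(\Omega)+u_j(\Omega)$ for all $i,j$, with $u$ positive and continuous on the positive definite cone. In model (2.4), every consistent $w$-estimator has $\limsup_T\Pr(\hat\Omega_{12}=0)\le1/2$. Hence $\rho^*(w)\le\sqrt{2/(p-2)}$.*

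*The same probability bound holds for consistent estimators penalized by $\lambda_{1T}\|\Omega\|_{1,1}+\lambda_{2T}\|\Omega\|_{1,2}^2$, for any data-dependent $\lambda_{1T},\lambda_{2T}\ge0$.*

Part (b) covers every mixed norm $L_{1,s}$ with $1\le s<\infty$. By Theorem 1, the best $1$-local rule reaches order $p^{-1/4}$, and the proof does so with a product of affine functions of the two degrees. Thus degrees carry useful information, but adding them loses a power of $p$.

One might try to improve SGLASSO by adding a few higher orders. This cannot be done within convex optimization.

**Proposition 1.** *If $p\ge3$, $K\ge3$ and $c_K\ne0$, then $\sum_{k=1}^Kc_k\mathbf 1'|\Omega|^k\mathbf 1$ is not convex on the positive definite cone.*

This parallels the classical fact that operator convex polynomials have degree at most two. The infinite sum behaves differently.

**Theorem 3.** *(a) The penalty $P_\gamma$ is convex. Define a weight rule on $\{\rho(\Omega)<\gamma\}$ by*
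$$w_{ij}=b_ib_j\quad(i\ne j),\qquad w_{ii}=-\gamma b_i^2 .$$
*If $\lambda_T>0$, any solution of (2.2) for this rule with $\tilde\Omega=\hat\Omega$ is the unique KGLASSO estimate.*

*(b) Let $\gamma=\gamma_*$, $\lambda_T\to0$ and $\sqrt T\lambda_T\to\infty$. For every $\Omega_0$ with $\rho(\Omega_0)<\sqrt2-1$, whatever its diagonal, KGLASSO has error $O_p(\lambda_T)$ and has the signs of $\Omega_0$ with probability tending to one.*

*(c) If $p\ge4$, every weight rule has $\rho^*(w)\le\sqrt2-1$.*

The guarantee extends to large networks. Write $D_0$ and $A_0$ for the matrices $D$ and $A$ of $\Omega_0$.

**Theorem 4.** *Fix $0<\gamma_0<\gamma<\gamma_*$, and choose $\delta\in(0,1)$ small enough that*
$$(1+\delta)\gamma_0\le(1-\delta)\gamma,\qquad(1+\delta)^2(1+\gamma)^2\le2(1-\delta).\tag{3.2}$$
*Suppose that $\rho(\Omega_0)<\gamma_0$, and define the centralities $\beta=D_0(\gamma_0D_0-A_0)^{-1}\mathbf 1$. Let $p\geq2$, $T\ge4\log p$, and*
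$$\frac{16}\delta\max_i\Omega_{0,ii}\sqrt{\frac{\log p}T}\ \le\ \lambda_T\ \le\ \frac\delta4\min_{i,j:\ \Omega_{0,ij}\ne0}\frac{|\Omega_{0,ij}|}{\beta_i\beta_j}.\tag{3.3}$$
*Then, with probability at least $1-4p^{-2}$, KGLASSO has the signs of $\Omega_0$ and satisfies $|\hat\Omega_{ij}-\Omega_{0,ij}|\le4\lambda_T\beta_i\beta_j$ for all $i,j$.*

When the centralities and the diagonal are bounded, (3.3) asks only that $T$ exceed a constant times $\log p$ divided by the square of the smallest nonzero entry. No irrepresentability condition is assumed.

The constants in Theorems 1–3 match because a single inequality controls both success and failure.

**Proposition 2.** *Let $\Omega_0\in\mathcal D$, and write $w=w(\Omega_0)$.*

*(a) Suppose that, at every non-link,*
$$(|\Omega_0|\,|w|\,|\Omega_0|)_{ij}<2\,\Omega_{0,ii}\Omega_{0,jj}\,w_{ij}.\tag{3.4}$$
*Let $\lambda_T\to0$ and $\sqrt T\lambda_T\to\infty$. With probability tending to one, (2.2) has a solution with the signs of $\Omega_0$ and error $O(\lambda_T)$. This holds both for a given consistent $\tilde\Omega$ and for $\tilde\Omega=\hat\Omega$. In particular, the rule selects $\Omega_0$.*

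*(b) Suppose that some non-link $(i,j)$ has $(\Omega_0(w\circ G)\Omega_0)_{ij}>0$ for all $G\in\operatorname{Sign}(\Omega_0)$. Then every consistent $w$-estimator has $\limsup_T\Pr(\hat\Omega_{ij}=0)\le1/2$.*

*(c) Suppose that $\Omega_0\ge0$ has unit diagonal, and that $(\Omega_0w\Omega_0)_{ij}>2w_{ij}$ for some $i,j$ in different connected components. Then the critical radius of the rule is at most $\rho(\Omega_0)$.*

Condition (3.4) requires the weight on a non-link to outweigh the weights passed to it by neighboring pairs. For a unit diagonal and $w=bb'$, it holds whenever $b>0$ and $A_0b<\gamma_*b$. Katz–Bonacich centrality solves this inequality by construction.

## 4. Numerical illustration

Table 1 evaluates (3.1), Theorem 3 and the bounds in Appendix A.3 at $p=6000$. The entries come from these formulas, rounded outward, and involve no simulation.

| Rule | Critical radius at least | Critical radius at most |
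|---|---|---|
| GLASSO | 0.0075 | 0.0076 |
| SGLASSO | 0.0090 | 0.0092 |
| Best 1-local rule | 0.066 | 0.145 |
| Best 2-local rule | 0.149 | 0.239 |
| Best 8-local rule | 0.356 | 0.391 |
| KGLASSO, $\gamma=\gamma_*$ | 0.414 | 0.415 |

*Table 1. Bounds on the critical radius for $p=6000$.*

### 4.1. Computational details

By (A.3) below and a Schur complement, $P_\gamma(\Omega)\le t$ holds if and only if some symmetric $B$ with zero diagonal satisfies
$$B_{ij}\ge|\Omega_{ij}|\quad(i\ne j),\qquad\begin{pmatrix}\gamma D-B&\mathbf 1\\ \mathbf 1'&t\end{pmatrix}\succeq0 .$$
KGLASSO is therefore a log-determinant program with $O(p^2)$ linear constraints and one additional linear matrix inequality. General-purpose convex solvers apply to it, as they do to SGLASSO.

## 5. Concluding remarks

Chiong and Moon's idea of scaling the penalty with the influence of nodes can be carried much further than the $L_{1,2}$ norm carries it. Sums of degrees raise the critical radius by at most a constant factor. Products of Katz–Bonacich centralities raise it from order $p^{-1/2}$ to $\sqrt2-1$. Any continuous rule with a comparable guarantee must look a distance of order $\log p$ into the graph.

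The results have three limitations.

- They are worst-case statements. SGLASSO may do well on particular models, including small ones like those its authors simulated. KGLASSO is confined to $\rho(\Omega)<\gamma$, so it is inconsistent when $\rho(\Omega_0)>\gamma$.
- The impossibility results do not cover penalties that are nondifferentiable in $|\Omega|$, such as sorted $L_1$ norms.
- For fixed $R$, Theorem 1 determines the exponent of $p$ but not the leading constant.

## Appendix A. Proofs

We use two standard facts from Perron–Frobenius theory. First, if $B\ge0$ and $Bx\le cx$ for some $x>0$, then the spectral radius of $B$ is at most $c$, and it is less than $c$ if $Bx<cx$. Second, if $\rho(\Omega)<\gamma$, then $\gamma D-A$ is positive definite and its inverse is entrywise nonnegative.

The following deterministic lemma underlies all the positive results.

**Lemma 1.** *Let $\lambda>0$ and $\delta\in(0,1)$. Suppose that every matrix in*
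$$\mathcal B=\{\Omega=\Omega':|\Omega-\Omega_0|\le\delta|\Omega_0|\}$$
*is positive definite. Let $w$ and $v$ be continuous maps from $\mathcal B$ to symmetric matrices, with $|w|\le v$, and with $w_{ij}=v_{ij}>0$ for $i\ne j$. Put*
$$H=\tfrac12\big(|\Omega|\,v\,|\Omega_0|+|\Omega_0|\,v\,|\Omega|\big),\qquad c_{ij}=\tfrac12(\Omega_{ii}\Omega_{0,jj}+\Omega_{0,ii}\Omega_{jj}).$$
*Assume that, for every $\Omega\in\mathcal B$:*

1. *$|\hat\Sigma-\Sigma_0|\le\delta\lambda v$;*
2. *$(1+\delta)H_{ij}\le2c_{ij}v_{ij}$ whenever $\Omega_{0,ij}=0$;*
3. *$(1+\delta)\lambda H_{ij}\le\delta|\Omega_{0,ij}|$ whenever $\Omega_{0,ij}\ne0$.*

*Then some $\Omega\in\mathcal B$ and $G\in\operatorname{Sign}(\Omega)$ satisfy $\Omega^{-1}-\hat\Sigma=\lambda w(\Omega)\circ G$ and $|\Omega-\Omega_0|\le(1+\delta)\lambda H$.*

*Proof.* All matrices in $\mathcal B$ have the signs of $\Omega_0$. For $(\Omega,G)$ in the compact convex set $\mathcal B\times\operatorname{Sign}(\Omega_0)$, define
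$$E=\hat\Sigma-\Sigma_0+\lambda w(\Omega)\circ G,\qquad L_\Omega(E)=\tfrac12(\Omega E\Omega_0+\Omega_0E\Omega).$$
Condition 1 gives $|E|\le(1+\delta)\lambda v$, and so $|L_\Omega(E)|\le(1+\delta)\lambda H$.

Define a continuous map $(\Omega,G)\mapsto(\Omega^+,G^+)$ as follows. Where $\Omega_{0,ij}\ne0$, set
$$\Omega^+_{ij}=\Omega_{0,ij}-L_\Omega(E)_{ij},\qquad G^+_{ij}=G_{ij}.$$
Where $\Omega_{0,ij}=0$, set
$$\Omega^+_{ij}=0,\qquad G^+_{ij}=G_{ij}-\frac{L_\Omega(E)_{ij}}{\lambda c_{ij}v_{ij}}.$$

Condition 3 gives $\Omega^+\in\mathcal B$. At a non-link, separate the term $(k,l)=(i,j)$ from the sum
$$L_\Omega(E)_{ij}=\tfrac12\sum_{k,l}(\Omega_{ik}\Omega_{0,lj}+\Omega_{0,ik}\Omega_{lj})E_{kl}.$$
That term equals $c_{ij}(\hat\Sigma-\Sigma_0)_{ij}+\lambda c_{ij}v_{ij}G_{ij}$. The other terms total at most $(1+\delta)\lambda(H_{ij}-c_{ij}v_{ij})$ in absolute value. By conditions 1 and 2,
$$|G^+_{ij}|\le\delta+(1+\delta)\Big(\frac{H_{ij}}{c_{ij}v_{ij}}-1\Big)\le1 .$$

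The map thus sends its domain into itself, and Brouwer's theorem gives a fixed point. At that point $L_\Omega(E)$ vanishes on the non-links, so $L_\Omega(E)=\Omega_0-\Omega$. This proves the error bound.

Direct multiplication also gives $L_\Omega(\Omega^{-1}-\Sigma_0)=\Omega_0-\Omega$. The linear map $L_\Omega$ is injective on symmetric matrices, because $\operatorname{tr}(YL_\Omega(Y))=\|\Omega^{1/2}Y\Omega_0^{1/2}\|_F^2$. Hence $E=\Omega^{-1}-\Sigma_0$, which is the required equation. ∎

### A.1. Proof of Proposition 2

*(a)* Apply Lemma 1 either to the map $\Omega\mapsto w(\Omega)$ or to the constant map $w(\tilde\Omega)$, with $v=|w|+\delta I$. In the second case, work on the event $\|\tilde\Omega-\Omega_0\|_F\le\delta$.

As $\delta\to0$, the set $\mathcal B$ shrinks to $\Omega_0$ and $v\to|w(\Omega_0)|$ uniformly. Since (3.4) is strict, we can fix $\delta$ so small that $\mathcal B\subset\mathcal D$, condition 2 holds, and the entries of $v$ are bounded above and away from zero. Condition 3 then holds for large $T$, because $\lambda_T\to0$. Condition 1 holds with probability tending to one, because $\hat\Sigma-\Sigma_0=O_p(T^{-1/2})=o_p(\lambda_T)$.

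*(b)* By consistency, with probability tending to one, $\hat\Omega$ has the correct sign wherever $\Omega_0$ is nonzero. The matrix $G$ in (2.2) then lies in the compact set $\operatorname{Sign}(\Omega_0)$.

The matrices $\hat\Omega$, $\tilde\Omega$ and $\hat\Sigma^{-1}$ all converge to $\Omega_0$. So $(\hat\Omega(w(\tilde\Omega)\circ G)\hat\Sigma^{-1})_{ij}>0$ with probability tending to one, and (2.5) gives $(\hat\Sigma^{-1})_{ij}\ge\hat\Omega_{ij}$. Therefore
$$\Pr(\hat\Omega_{ij}=0)\le\Pr\big((\hat\Sigma^{-1})_{ij}\ge0\big)+o(1).$$
Since $\Omega_{0,ij}=0$, the delta method gives $\sqrt T(\hat\Sigma^{-1})_{ij}\Rightarrow\mathcal N(0,\Omega_{0,ii}\Omega_{0,jj})$. The right side thus tends to $1/2$.

*(c)* Let $N_i$ consist of $i$ and its neighbors, and define $N_j$ likewise. These sets are disjoint and have no links between them. Form $\Omega_\epsilon$ from $\Omega_0$ by adding a link of weight $\epsilon>0$ for every pair in $N_i\times N_j$ other than $(i,j)$.

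The compact set $\operatorname{Sign}(\Omega_\epsilon)$ does not depend on $\epsilon$. For each $G$ in it,
$$(\Omega_0(w\circ G)\Omega_0)_{ij}=(\Omega_0w\Omega_0)_{ij}-(1-G_{ij})w_{ij}\ge(\Omega_0w\Omega_0)_{ij}-2w_{ij}>0 .$$
By continuity, the hypothesis of (b) holds at $\Omega_\epsilon$ for all small $\epsilon$. The rule does not select these models, and $\rho(\Omega_\epsilon)\to\rho(\Omega_0)$. ∎

If a unit-diagonal $\Omega_0$ lies outside $\mathcal D$, then $\rho^*(w)\le\rho(\Omega_0)$ by definition. We may therefore assume $\Omega_0\in\mathcal D$ whenever we apply part (c).

### A.2. Proof of Theorem 1

Write $n=R+1$.

*Right inequality.* Let $q=\lfloor(p/6)^{1/n}\rfloor$. If $q=1$, the claim is Theorem 3(c), whose proof does not use this theorem. Suppose that $q\ge2$.

The ball of radius $n$ in the infinite $(q+1)$-regular tree has
$$1+(q+1)\frac{q^n-1}{q-1}\le3q^n\le p/2$$
nodes. Take two disjoint copies, with roots $i$ and $j$, and leave the remaining nodes isolated. Let $\Omega_0$ have unit diagonal and weight $z/(q+1)$ on each link, where $\gamma_*<z<1$.

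Give each tree node at depth $t$ the value $q^{-t/2}$, and each isolated node the value $1$. At every node, the values of the neighbors sum to at most $2\sqrt q$ times the node's own value. Hence $\rho(\Omega_0)\le z\phi(q)<1$.

For $k\in N_i$, the nodes within distance $R$ of $k$ form a full ball of radius $R$ in the regular tree. The same is true for $l\in N_j$. All pairs $(k,l)\in N_i\times N_j$ thus have isomorphic $R$-neighborhoods, and an $R$-local rule gives them equal weights. Therefore
$$(\Omega_0w\Omega_0)_{ij}=(1+z)^2w_{ij}>2w_{ij}.$$
Proposition 2(c) gives $\rho^*(w)\le z\phi(q)$. Now let $z\downarrow\gamma_*$.

*Left inequality.* Let $r=\gamma_*\phi((4p)^{1/n})$, so that $\gamma_*/r=\cosh(\frac1{2n}\log 4p)$. Let $C_n$ be the Chebyshev polynomial of degree $n$. It satisfies $|C_n|\le1$ on $[-1,1]$ and $C_n(\cosh t)=\cosh nt$. Hence
$$C_n(\gamma_*/r)=\cosh\big(\tfrac12\log4p\big)>\sqrt p .$$
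Define
$$g(x)=\frac{C_n(x/r)}{C_n(\gamma_*/r)},\qquad h(x)=\frac{1-g(x)}{\gamma_*-x}.$$
Since $g(\gamma_*)=1$, the function $h$ is a polynomial of degree $R$.

On $\mathcal D=\{\Omega\succ0:\lambda_{\max}(A)<r\}$, set $f=h(A)\mathbf 1$ and $w=ff'$. Each $f_i$ is a fixed linear combination of $(A^k\mathbf 1)_i$ for $k\le R$. So $w$ is continuous and $R$-local.

The spectrum of $A$ lies in $(-r,r)$, which gives $\|g(A)\mathbf 1\|_2\le\sqrt p/C_n(\gamma_*/r)<1$. Consequently
$$(\gamma_*I-A)f=\mathbf 1-g(A)\mathbf 1>0 .$$
Because $r<\gamma_*$, the inverse of $\gamma_*I-A$ is nonnegative. Hence $f>0$, so $w$ is a weight rule, and $Af<\gamma_*f$.

For any unit-diagonal $\Omega_0$ with $\rho(\Omega_0)<r$, it follows that $0<|\Omega_0|f<\sqrt2f$. This implies (3.4), so $\rho^*(w)\ge r$.

*The simplified bounds.* For $s\ge1$ we have $s^{-1/2}\le\phi(s)\le2s^{-1/2}$ and $\lfloor s\rfloor\ge s/2$. So (3.1) places $\rho_R^*(p)\,p^{1/(2n)}$ between $\gamma_*/2>1/5$ and $2\sqrt{12}\,\gamma_*<3$. ∎

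### A.3. Proof of Theorem 2

*(a)* Let $\Omega_0$ have unit diagonal, and fix a non-link $(i,j)$. Let $x,y$ be the $i$th and $j$th entries of $A_0\mathbf 1$, and let $x_2,y_2$ be those of $A_0^2\mathbf 1$. Put $\Delta=(|\Omega_0|w|\Omega_0|)_{ij}-2w_{ij}$.

For GLASSO, $w=\mathbf 1\mathbf 1'$, and so
$$\Delta_{\rm G}=(1+x)(1+y)-2.\tag{A.1}$$
For SGLASSO, $w=d\mathbf 1'+\mathbf 1d'$, where $d=\mathbf 1+A_0\mathbf 1$ and $|\Omega_0|d=\mathbf 1+2A_0\mathbf 1+A_0^2\mathbf 1$. Thus
$$\begin{aligned}\Delta_{\rm S}&=(1+2x+x_2)(1+y)+(1+x)(1+2y+y_2)-2(2+x+y)\\&=x+y+4xy-2+x_2(1+y)+y_2(1+x).\end{aligned}\tag{A.2}$$

Suppose that $\rho(\Omega_0)\le z\sqrt{2/p}$ with $z\le1/2$. Then $x^2+y^2\le\|A_0\mathbf 1\|_2^2\le2z^2$, so $x+y\le2z$ and $xy\le z^2$. Also $x_2,y_2\le\|A_0^2\mathbf 1\|_2\le1/(2\sqrt p)$. Hence
$$\Delta_{\rm G}\le(1+z)^2-2,\qquad\Delta_{\rm S}\le2z+4z^2-2+\frac3{2\sqrt p}.$$
By Proposition 2(a), $\rho^*(\mathrm{GLASSO})\ge\gamma_*\sqrt{2/p}$. Likewise $\rho^*(\mathrm{SGLASSO})\ge z\sqrt{2/p}$ whenever the second bound is negative. For each $z<1/2$, this holds once $p$ is large.

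For the converse, take two disjoint stars with centers $i$ and $j$, each with $m=\lfloor p/2\rfloor-1$ leaves. Give each link weight $z/m$, where $0<z<1$. Then $\rho(\Omega_0)=z/\sqrt m$ and $x=y=z$. Expression (A.1) is positive for $z>\gamma_*$, and (A.2) is positive for $z>1/2$. Proposition 2(c) gives
$$\rho^*(\mathrm{GLASSO})\le\frac{\gamma_*}{\sqrt m},\qquad\rho^*(\mathrm{SGLASSO})\le\frac1{2\sqrt m}.$$
The two limits follow.

*(b)* Inequality (2.6) is the hypothesis of Proposition 2(b), which proves the first claim.

For the combined penalty, entry $(1,2)$ of (2.5) becomes
$$(\hat\Sigma^{-1})_{12}-\hat\Omega_{12}=\lambda_{1T}F_1+\lambda_{2T}F_2,$$
where $F_1$ and $F_2$ are the values of $(\hat\Omega(w(\hat\Omega)\circ G)\hat\Sigma^{-1})_{12}$ for the GLASSO and SGLASSO rules. By (2.6), both are positive with probability tending to one. The rest of the proof of Proposition 2(b) is unchanged. ∎

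### A.4. Proof of Proposition 1

Suppose that the function, say $P$, is convex. Then so is $\lim_{t\to\infty}t^{-K}P(t\Omega)=c_K\mathbf 1'|\Omega|^K\mathbf 1$. The polynomial $M\mapsto c_K\mathbf 1'M^K\mathbf 1$ therefore has a positive semidefinite Hessian at every positive definite $M$ with positive entries. By continuity, the same holds at $M=uu'$, where $u>0$ is a unit vector not parallel to $\mathbf 1$.

Since $p\ge3$, there is a unit vector $z$ orthogonal to both $u$ and $\mathbf 1$. For any real $s$, choose $y$ in the span of $u$ and $\mathbf 1$ with $(y'u)(u'\mathbf 1)=1$ and $y'\mathbf 1=s$. Put $Y=zy'+yz'$.

For every $k\ge0$ we have $YM^k\mathbf 1=(y'M^k\mathbf 1)z$. The scalar $y'M^k\mathbf 1$ equals $s$ for $k=0$ and $1$ for $k\geq1$. Also $z'M^kz=0$ for $k\ge1$. Hence
$$\frac{d^2}{dt^2}\mathbf 1'(M+tY)^K\mathbf 1\Big|_{t=0}=2\sum_{k+l=K-2}(y'M^k\mathbf 1)(y'M^l\mathbf 1)=2(2s+K-3).$$
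This takes both signs as $s$ varies, a contradiction. ∎

### A.5. Proof of Theorem 3

*(a)* For $\Omega\succ0$, we claim that
$$P_\gamma(\Omega)=\sup_{x\ge0}\Big\{2\,\mathbf 1'x-\gamma\sum_ix_i^2\Omega_{ii}+\sum_{i\ne j}x_ix_j|\Omega_{ij}|\Big\}.\tag{A.3}$$
The expression in braces is $2\,\mathbf 1'x-x'(\gamma D-A)x$. If $\rho(\Omega)<\gamma$, its unconstrained maximizer is $b>0$, and the maximum is $\mathbf 1'b$. Otherwise a Perron vector of $D^{-1/2}AD^{-1/2}$ yields a nonzero $x\ge0$ with $x'(\gamma D-A)x\le0$, and the supremum is infinite. This proves (A.3). As a supremum of convex functions of $\Omega$, the penalty is convex.

Now fix $\Omega$ with $\rho(\Omega)<\gamma$, and fix $G\in\operatorname{Sign}(\Omega)$. Taking $x=b(\Omega)$ in (A.3) gives, for every $\bar\Omega\succ0$,
$$P_\gamma(\bar\Omega)\ge2\,\mathbf 1'b(\Omega)+\operatorname{tr}\big((w(\Omega)\circ G)\bar\Omega\big),$$
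with equality at $\bar\Omega=\Omega$. So $w(\Omega)\circ G$ is a subgradient of $P_\gamma$ at $\Omega$. A solution of (2.2) with $\tilde\Omega=\hat\Omega$ therefore maximizes (2.1). The maximizer is unique because $\log\det$ is strictly concave.

*(b)* Definition (2.3) gives
$$0<|\Omega|b=(1+\gamma)Db-\mathbf 1<(1+\gamma)Db.\tag{A.4}$$
Since $|w|\le bb'$ and $(1+\gamma_*)^2=2$, condition (3.4) holds at $\Omega_0$. Apply Proposition 2(a) with $\tilde\Omega=\hat\Omega$, and then part (a).

*(c)* Let $\Omega_0$ have unit diagonal and only the two links $\{1,2\}$ and $\{3,4\}$, each of weight $z\in(\gamma_*,1)$. Then $\rho(\Omega_0)=z$. Summing over $i\in\{1,2\}$ and $j\in\{3,4\}$,
$$\sum_{i,j}(\Omega_0w\Omega_0)_{ij}=(1+z)^2\sum_{i,j}w_{ij}>2\sum_{i,j}w_{ij}.$$
One of these four pairs must satisfy the hypothesis of Proposition 2(c). Now let $z\downarrow\gamma_*$. ∎

### A.6. Proof of Theorem 4

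We apply Lemma 1 with the rule of Theorem 3(a), $v=bb'$ and $\lambda=\lambda_T$.

*Bounds on $b$.* Let $x=D_0^{-1}\beta>0$. For $\Omega\in\mathcal B$, the first inequality in (3.2) gives
$$(\gamma D-A)x\ge(1+\delta)(\gamma_0D_0-A_0)x\ge\mathbf 1 .$$
Hence $\rho(\Omega)<\gamma$, $\Omega\succ0$ and $b\le x$. Moreover, $\gamma\Omega_{ii}b_i\ge1$ by (2.3), and $\gamma\Omega_{ii}\le2\gamma\Omega_{0,ii}\le\Omega_{0,ii}$. Together these give
$$1\le\Omega_{0,ii}\,b_i\le\beta_i.\tag{A.5}$$

*Conditions 2 and 3.* By (A.4) and the definition of $\mathcal B$,
$$|\Omega|b\le(1+\gamma)Db,\qquad|\Omega_0|b\le\frac{|\Omega|b}{1-\delta}\le\frac{(1+\gamma)(1+\delta)}{1-\delta}D_0b .$$
With the second inequality in (3.2) and with (A.5), we obtain for all $i,j$
$$(1+\delta)H_{ij}\le\frac{(1+\gamma)^2(1+\delta)^2}{1-\delta}\,c_{ij}b_ib_j\le2c_{ij}v_{ij}\le4\beta_i\beta_j.\tag{A.6}$$
This gives condition 2. Combined with the right side of (3.3), it also gives condition 3.

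*Condition 1.* Lemma 1 of Laurent and Massart (2000) implies that, for $s>0$,
$$\Pr\big(|\chi_T^2/T-1|>2\sqrt{s/T}+2s/T\big)\le2e^{-s}.$$
Take $s=4\log p\le T$, so that the threshold is at most $8\sqrt{\log p/T}$. For two standardized coordinates $\xi$ and $\eta$, write $4\xi\eta=(\xi+\eta)^2-(\xi-\eta)^2$. The variances of $\xi+\eta$ and $\xi-\eta$ sum to $4$. A union bound then shows that, with probability at least $1-4p^{-2}$,
$$|\hat\Sigma_{ij}-\Sigma_{0,ij}|\le8\sqrt{\Sigma_{0,ii}\Sigma_{0,jj}\log p/T}\qquad\text{for all }i,j.$$
Since $\Omega_0\succeq D_0/2$, we have $\Sigma_{0,ii}\le2/\Omega_{0,ii}$. On this event, the left side of (3.3) and (A.5) give
$$|\hat\Sigma_{ij}-\Sigma_{0,ij}|\le\frac{\delta\lambda_T}{\Omega_{0,ii}\Omega_{0,jj}}\le\delta\lambda_Tv_{ij}.$$

Lemma 1 now provides a solution in $\mathcal B$, which is the KGLASSO estimate by Theorem 3(a). It has the signs of $\Omega_0$, and (A.6) gives the error bound. ∎

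## References

Anandkumar, A., V. Tan, F. Huang and A. Willsky (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *Journal of Machine Learning Research* 13.

Bento, J. and A. Montanari (2009). Which graphical models are difficult to learn? arXiv:0910.5761.

Bogdan, M., A. Chojecki, I. Hejný, B. Kołodziejek and J. Wallin (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

Bonacich, P. (1987). Power and centrality: a family of measures. *American Journal of Sociology* 92.

Chiong, K. X. and H. R. Moon (2017). Estimation of graphical models using the $L_{1,2}$ norm. arXiv:1709.10038.

Chung, F., V. Faber and T. Manteuffel (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM Journal on Discrete Mathematics* 7.

Fan, J., Y. Feng and Y. Wu (2009). Network exploration via the adaptive LASSO and SCAD penalties. *Annals of Applied Statistics* 3.

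Fiori, M., P. Musé and G. Sapiro (2012). Topology constraints in graphical models. *Advances in Neural Information Processing Systems* 25.

Graczyk, P., B. Kołodziejek, H. Nakashima and M. Wilczyński (2025). From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353.

Katz, L. (1953). A new status index derived from sociometric analysis. *Psychometrika* 18.

Kelner, J., F. Koehler, R. Meka and A. Moitra (2019). Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

Lee, J., Y. Sun and J. Taylor (2013). On model selection consistency of regularized M-estimators. arXiv:1305.7477.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing* 21.

Liu, Q. and A. Ihler (2011). Learning scale free networks by reweighted $\ell_1$ regularization. *AISTATS*.

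Loh, P.-L. and M. Wainwright (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics* 45.

Malioutov, D., J. Johnson and A. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research* 7.

McGillivray, A., A. Khalili and D. Stephens (2019). Estimating sparse networks with hubs. arXiv:1904.09394.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics and Probability Letters* 78.

Ravikumar, P., M. Wainwright, G. Raskutti and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5.

Ruozzi, N., J. Thaler and S. Tatikonda (2009). Graph covers and quadratic minimization. *Allerton Conference*.

Tan, K. M., P. London, K. Mohan, S.-I. Lee, M. Fazel and D. Witten (2014). Learning graphical models with hubs. *Journal of Machine Learning Research* 15.

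van de Geer, S., P. Bühlmann and S. Zhou (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electronic Journal of Statistics* 5.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.
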